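# The limits of Talagrand's inequality for scalar equations driven by a fractional Brownian motion with H > 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar stochastic differential equation on $[0,T]$ driven by a fractional Brownian motion with $H>1/2$. The coefficients are $C^1$, the drift $b$ is Lipschitz, and $\sigma$ is bounded above and away from zero. Saussereau proved Talagrand's inequality $T_2$ when $k=b'-b\sigma'/\sigma$ is bounded above. We show that no unbounded growth of $k$ can be allowed: $T_2$ can fail with $b(z)=-z$ and a smooth $\sigma$ with bounded derivatives. If $k\le\kappa$, and the initial point and the other bounds are fixed, we prove that the $T_2$ constant is $O(\kappa^2e^{\kappa T})$. The exponent $\kappa T$ cannot in general be multiplied by any factor less than one. Finally, the Poincaré inequality holds if $k(z)\le T^{-1}\log(1+|z|)+O(1)$, and the coefficient $T^{-1}$ is optimal.

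## 1. Introduction

Let $B^H$ be a real fractional Brownian motion, that is, a continuous centered Gaussian process with covariance
$$R_H(s,t)=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).$$
Throughout, $1/2<H<1$ and $T>0$ are fixed. We study the law $\mathbb P_x$ of the solution of the Young equation
$$X_t=x+\int_0^tb(X_s)\,ds+\int_0^t\sigma(X_s)\,dB^H_s,\qquad t\in[0,T].\tag{1}$$
The space $C[0,T]$ carries either the uniform metric $d_\infty$ or the $L^2$ metric $d_2$.

Write $W_p$ for the Wasserstein distance and $\mathbf H$ for the relative entropy. A probability measure $\mu$ on a metric space satisfies $T_p(C)$ if
$$W_p(\nu,\mu)^2\le 2C\,\mathbf H(\nu|\mu)\quad\text{for every probability measure }\nu.$$
It satisfies the Poincaré inequality $\mathrm{PI}(C)$ if $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$ for all bounded Lipschitz $f$. Here $|\nabla f|(\gamma)=\limsup_{\gamma'\to\gamma}|f(\gamma')-f(\gamma)|/d(\gamma,\gamma')$. The inequality $T_2(C)$ implies $\mathrm{PI}(C)$ [12, 8]. Both pass to images under an $L$-Lipschitz map, with constant $L^2C$.

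Gaussian measures satisfy $T_2$ [17, 6]. For diffusions driven by Brownian motion, $T_2$ was proved for $d_2$ in [5] and for $d_\infty$ in [13, 18]. There it suffices that $b$ be Lipschitz and $\sigma$ bounded and Lipschitz.

For $H>1/2$, Saussereau [15, Theorem 4] proved $T_2$ for (1) with Lipschitz $b$ and $0<\sigma_1\le\sigma\le\sigma_2$, under the additional hypothesis
$$b'\sigma-\sigma'b\le B\quad\text{on }\mathbb R.\tag{2}$$
This condition has no counterpart in the Brownian theory. Riedel [14] treated general Gaussian noises by a contraction principle. He obtained $T_2$ for additive noise, and $T_p$ with $p<2$ for multiplicative noise and regular coefficients; see [7] for extensions. Bayraktar and Lim [2, Theorem 5.1] recently proved an adapted form of $T_2$ for (1) with $b\in C_b^1$ and elliptic $\sigma\in C_b^2$. Their assumptions imply (2).

These results leave open whether (2) is needed, and how the constant really depends on it. We answer both questions, and we find the corresponding growth threshold for the Poincaré inequality.

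Our examples use the memory of the noise. A remote region where $\sigma$ is small acts as a barrier, and the solution crosses it during a short burst of the noise. When $H>1/2$, such a burst is preceded and followed by an upward trend. The trend brings the solution to the barrier and then carries it away, at almost no further cost. The tail of $X_T$ is therefore nearly flat over a long interval, which $T_2$ forbids. The shape of the burst is the most probable overflow path of fractional Brownian storage; see Norros [11].

Section 2 states the results, and Section 3 records what the two inequalities imply for tails. Section 4 analyzes a deterministic equation with a barrier. The theorems are proved in Section 5. Section 6 is a remark on the logarithmic Sobolev inequality, and the Appendix collects the Gaussian facts that we use.

## 2. Main results

We make the following assumptions.

* **(A1)** $b\in C^1(\mathbb R)$ and $|b'|\le L$.
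* **(A2)** $\sigma\in C^1(\mathbb R)$ and $0<\sigma_1\le\sigma\le\sigma_2$.

Set
$$k=b'-\frac{b\sigma'}{\sigma},\qquad F(z)=\int_0^z\frac{dv}{\sigma(v)},\qquad g=\frac b\sigma\circ F^{-1}.$$
Then $g'=k\circ F^{-1}$. As in [15], the solution of (1) is $X=F^{-1}(Y)$, where
$$Y_t=F(x)+\int_0^tg(Y_s)\,ds+w_t\tag{3}$$
and $w=B^H$. Since $g$ is $C^1$ with at most linear growth, (3) defines $Y(w)$ and $X(w)$ for every continuous path $w$ starting at $0$.

Condition (2) holds for some $B$ exactly when $k$ is bounded above. For $B>0$ it gives $k\le\kappa:=B/\sigma_1$, and the constant of [15] for $d_\infty$ is then
$$2H\sigma_2^2T^{2H-1}\kappa^{-1}e^{3\kappa T}.$$
The contraction principle gives $\sigma_2^2T^{2H}e^{2\kappa T}$, by (13) below.

By *the three laws* we mean $\mathbb P_x$ with $d_\infty$, $\mathbb P_x$ with $d_2$, and the law of $X_T$ on $\mathbb R$. The last two are Lipschitz images of the first.

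**Theorem 1.** *Let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity, however slowly, and let $b(z)=-z$. There is a smooth $\sigma$ satisfying (A2), all of whose derivatives tend to zero at infinity, such that*
$$|z\sigma'(z)|\le\omega(|z|),\qquad\text{and hence}\qquad (b'\sigma-\sigma'b)(z)\le\omega(|z|),$$
*and such that, for every $x$, none of the three laws satisfies $T_2(C)$ for any finite $C$.*

The next result identifies the exponential order of the constant when $k$ is bounded above.

**Theorem 2.**

*(a) Assume (A1), (A2) and $k\le\kappa$, where $\kappa\ge1$. Then $\mathbb P_x$ satisfies $T_2(C)$ and $\mathrm{PI}(C)$ for $d_\infty$ with*
$$C=K\kappa^2e^{\kappa T},$$
*where $K$ depends only on $H,T,L,\sigma_1,\sigma_2,|b(0)|$ and $|x|$.*

*(b) Let $\varepsilon\in(0,1)$ and $b(z)=-z$. There are $\sigma_1=\sigma_1(H,T,\varepsilon)>0$ and, for all large $\kappa$, smooth coefficients $\sigma_\kappa:\mathbb R\to[\sigma_1,1]$ with $k\le\kappa$, having the following properties. Each derivative of $\sigma_\kappa$ tends uniformly to zero as $\kappa\to\infty$. For every $x$ and all sufficiently large $\kappa$, if one of the three laws satisfies $T_2(C)$ or $\mathrm{PI}(C)$, then*
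$$C\ge e^{(1-\varepsilon)\kappa T}.$$

Unlike the constant of [15], our prefactor $K$ depends on $L$, $b(0)$ and $x$. Dependence on $L$ is unavoidable, since for $b(z)=\kappa z$ and $\sigma=1$ the variance of $X_T$ is $e^{(2+o(1))\kappa T}$.

The Poincaré inequality tolerates some growth of $k$.

**Theorem 3.**

*(a) Assume (A1), (A2) and $k(z)\le T^{-1}\log(1+|z|)+B$ for some $B$. Then, for every $x$, $\mathbb P_x$ satisfies a Poincaré inequality for $d_\infty$.*

*(b) Let $c>1$ and $b(z)=-z$. There is a smooth $\sigma$ satisfying (A2), all of whose derivatives tend to zero at infinity, such that $k(z)\le cT^{-1}\log(1+|z|)$ and, for every $x$, none of the three laws satisfies a Poincaré inequality.*

The equation in (b) thus satisfies a Poincaré inequality on $[0,T/c]$ and loses it by time $T$.

The coefficients in our examples depend on $H$ and $T$. If $B^H$ is replaced by Brownian motion, all these equations satisfy $T_2$ by [13, 18], uniformly in large $\kappa$ in the case of Theorem 2(b). Also, $T_1$ always holds under (A1) and (A2), by (12) below and the Gaussian tail criterion [5, Theorem 2.3].

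## 3. Tails under the Poincaré and Talagrand inequalities

The following lemma is a quantitative form of known necessary conditions on the line; compare [8].

**Lemma 4.** *Let $Z$ be a real random variable and $r>0$. Suppose that $\pi_1=\mathbb P(Z\ge z)\le1/2$ and $\pi_2=\mathbb P(Z\ge z+r)>0$, and put $\Theta=\log(\pi_1/\pi_2)$.*

*(a) If the law of $Z$ satisfies $\mathrm{PI}(C)$, then $r^2\le16C(1+\Theta)^2$.*

*(b) If it satisfies $T_2(C)$, then $r^2\le16C(1+\Theta)$.*

*Proof.* Let $z'\ge z$, $t>0$ and $f(v)=\min\{(v-z')^+/t,1\}$. Since $\mathbb P(f(Z)\neq0)\le1/2$, we have $\operatorname{Var}f(Z)\ge\frac12\mathbb Ef(Z)^2$. Thus $\mathrm{PI}(C)$ gives
$$\mathbb P(Z\ge z'+t)\le2Ct^{-2}\,\mathbb P(Z\ge z').\tag{4}$$
Iterating with $t=2\sqrt C$ yields $r\le2\sqrt C(1+\Theta/\log2)$, which proves (a).

Under $T_2(C)$, inequality (4) still holds. If $\mathbb P(Z\ge z+r/2)>\pi_1/2$, it gives $r^2\le16C$.

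Otherwise, let $\nu$ have density $1$ on $(-\infty,z)$, $0$ on $[z,z+r)$ and $\pi_1/\pi_2$ on $[z+r,\infty)$ with respect to the law of $Z$. Its relative entropy is $\pi_1\Theta$. The monotone coupling, which is optimal, moves a mass at least $\pi_1/2$ by at least $r/2$. Hence $\pi_1r^2/8\le2C\pi_1\Theta$. ∎

## 4. Deterministic equations with a barrier

Fix $\varepsilon\in(0,1)$. In this section and in Section 5.1, the constants $K$ and the meaning of "$\kappa$ large" depend only on $H,T,\varepsilon$. All driving paths start at $0$.

### 4.1. Notation

Put
$$u=\frac{\varepsilon T}{11},\qquad a=\frac{1-H}{H}\,u,\qquad \psi_s(t)=(2H-1)\int_0^1\Big|\frac{t-s}u-v\Big|^{2H-2}dv,$$
and let $h^s(t)=\int_0^t\psi_s$. The path $h^s$ describes a burst during $[s,s+u]$.

The function $\psi_s$ is continuous and positive, and $\int_s^{s+u}\psi_s=u/H=a+u$. Outside $(s-u,s+2u)$ it is at most $2^{2H-1}-1<1$. We can therefore fix $m\in(0,1/2)$ such that, for $s,t\in[0,T]$,
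$$\psi_s(t)\ge m,\qquad\text{and}\qquad\psi_s(t)\le1-m\ \text{ if }t\notin(s-u,s+2u).\tag{5}$$
The first inequality is the one that fails for Brownian motion. Set
$$\ell=\min\Big\{\frac{mu}9,\frac m{8(e^a+5)}\Big\},\qquad\eta=\min\Big\{\frac\ell4,\frac a2\Big\},\qquad\lambda=\frac{2\kappa T}u,\qquad\delta=\frac m{8\lambda}.$$
Only $\lambda$ and $\delta$ depend on $\kappa$, and $\lambda\ge\kappa$.

A *barrier* is a $C^1$ function $G$ of at most linear growth, together with points
$$-\kappa^{-1/2}\le p<p'\le0,\qquad a\le q<q'\le a+\kappa^{-1/2},$$
such that:

* **(G1)** $G=-1$ on $[0,a]$, and $-1\le G\le-1+m/4$ on $[p',q]$.
* **(G2)** $G'=-\lambda$ on $[p,p']$ and $G'=\kappa$ on $[q,q']$. Moreover, $G(p)=G(q')=-m/4$ and $G(p')=G(q)=-1+m/4$.
* **(G3)** $G\ge-m/4$ on $(-\infty,p]\cup[q',a+5\ell]$.
* **(G4)** $G'\le\kappa$ on $(-\infty,a+5\ell]$, and $G'\ge-1$ on $[0,a+5\ell]$.

Given a barrier and $y_0\in[-\ell,p]$, let $y=y(w)$ solve
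$$y_t=y_0+\int_0^tG(y_v)\,dv+w_t,\qquad t\in[0,T].$$

For $T'\in\{T,2T\}$, let $\mathcal N_s(T')$ be the set of continuous paths $w=\varphi+r$ on $[0,T']$ with $\varphi$ absolutely continuous and
$$\|\dot\varphi-\psi_s\|_{L^1[0,T']}<\eta,\qquad\|r\|_\infty<\delta.$$
This set is open in the uniform norm. We will also shift paths in the direction $\bar h=R_H(\cdot,T)$, which satisfies
$$\bar h'(t)=H\big(t^{2H-1}+(T-t)^{2H-1}\big)\ge HT^{2H-1}\quad\text{on }[0,T].\tag{6}$$

### 4.2. Occupation times

**Lemma 5.** *Let $\kappa$ be large, $s\in[0,T]$, $w\in\mathcal N_s(T)$ and $y=y(w)$.*

*(i) On $[0,s-u]$ we have $-2\ell\le y\le\ell$, and $y\notin[p,p']$ for a total time at most $u$.*

*(ii) Suppose $\max_{[0,T]}y\ge a+\ell$. Then on $[s+2u,T]$ we have $y\ge0$, and $y<q$ for a total time at most $u$.*

*(iii) Let $\beta\ge0$ and $y^+=y(w+\beta\bar h)$, and suppose $\min_{[T-u,T]}y^+<a+3\ell$. Then on $[0,T-u]$ we have $y^+\le a+5\ell$, and $y^+>q'$ for a total time at most $u$.*

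*Proof.* The path $\bar y=y-r$ is absolutely continuous, $|\bar y-y|<\delta$, and its derivative is $G(y)+\dot\varphi$. Define
$$I_-=(-\infty,p+\delta),\qquad I_0=(p'-\delta,q+\delta),\qquad I_+=(q'-\delta,a+4\ell).$$
Since $2\delta\kappa\le2\delta\lambda=m/4$, conditions (G1)–(G3) give
$$G(y_t)\ge-m/2\ \text{ if }\bar y_t\in I_-\cup I_+,\qquad G(y_t)\le-1+m/2\ \text{ if }\bar y_t\in I_0.\tag{7}$$
Let $\Lambda_i$ be the nearest point projection onto the closure of $I_i$. Let $O_i(t',t)$ be the time that $\bar y$ spends in $I_i$ during $[t',t]$. The chain rule, (5) and (7) yield
$$\Lambda_\pm(\bar y_t)-\Lambda_\pm(\bar y_{t'})\ge\tfrac m2O_\pm(t',t)-\eta.\tag{8}$$
If $[t',t]$ does not meet $(s-u,s+2u)$, they also yield
$$\Lambda_0(\bar y_t)-\Lambda_0(\bar y_{t'})\le\eta-\tfrac m2O_0(t',t).\tag{9}$$

(i) Let $t\le s-u$. We have $-\ell-\delta<\bar y_0<p+\delta\le p'-\delta$. By (8) for $I_-$,
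$$\bar y_t\ge-\ell-\delta-\eta,\qquad O_-(0,t)\le\tfrac2m(\ell+2\delta+\eta)\le4\ell/m.$$
Since $\Lambda_0(\bar y_0)$ is the left endpoint of $I_0$ and $\eta<a$, (9) gives $\bar y_t\le p'-\delta+\eta$ and $O_0(0,t)\le2\eta/m$. The bounds on $y$ follow. At all remaining times $\bar y\in[p+\delta,p'-\delta]$, so that $y\in[p,p']$. The exceptional time is at most $5\ell/m\le u$.

(ii) Choose $\tau$ with $y_\tau=a+\ell$. For $t\ge\tau$, (8) for $I_+$ gives $\bar y_t\ge a+\ell-\delta-\eta>q'+\delta$, hence $y_t>q'$.

For $s+2u\le t\le\tau$, apply (9) on $[t,\tau]$, noting that $\Lambda_0(\bar y_\tau)=q+\delta$. We obtain $\bar y_t\ge q+\delta-\eta$ and $O_0(t,\tau)\le2\eta/m\le u$. Thus $y_t\ge q-\eta>0$, and $y_t<q$ is possible only when $\bar y_t\in I_0$.

(iii) As $\bar h$ is increasing, (8) also holds for $y^+-r$. If this path reached $a+4\ell$ by time $T-u$, it would stay at or above $a+4\ell-\eta$ afterwards, contrary to the hypothesis. So it remains below $a+4\ell$ on $[0,T-u]$, and it lies in $I_+$ whenever $y^+>q'$. By (8), this takes a time at most $\frac2m(4\ell+\delta+\eta)\le9\ell/m\le u$. ∎

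### 4.3. Moving the burst

Consider three sets of paths on $[0,T]$:
$$\mathcal E=\Big\{w:\max_{[0,T]}y(w)\ge a+2\ell\Big\},\qquad\mathcal E'=\Big\{w:\min_{[T-u,T]}y(w)\ge a+3\ell\Big\},$$
$$\mathcal E_0=\Big\{w\in\bigcup_{0\le s<5u}\mathcal N_s(T):\ \max_{[0,T]}y(w)\ge a+\ell\Big\}.$$
We pass from $\mathcal E$ to $\mathcal E_0$ by a time translation, and from $\mathcal E_0$ to $\mathcal E'$ by an exponentially small shift.

**Proposition 6.** *Let $\kappa$ be large.*

*(a) Let $w\in\mathcal N_s(2T)$ for some $s\in[0,T]$, and suppose $w|_{[0,T]}\in\mathcal E$. Then the restriction of $w_{\theta+\cdot}-w_\theta$ to $[0,T]$ belongs to $\mathcal E_0$ for some $\theta\in\{0,u,2u,\dots\}\cap[0,T]$.*

*(b) There is $K$ such that $\mathcal E_0+\beta\bar h\subset\mathcal E'$ for $\beta=Ke^{-(1-\varepsilon)\kappa T}$.*

*(c) Fix $\zeta>0$. If $\kappa$ is large, depending also on $\zeta$, then $\|w-(1+\zeta)h^u\|_\infty<\delta$ implies $w\in\mathcal E$.*

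*Proof.* (a) If $s<5u$, take $\theta=0$. Otherwise choose $\theta$ with $s-\theta\in[4u,5u)$. The translated path $\tilde w$ belongs to $\mathcal N_{s-\theta}(T)$. Put $\tilde y_t=y_{t-\theta}(\tilde w)$.

The interval $[\theta,s-u]$ has length at least $3u$. By Lemma 5(i), it contains a set of measure at least $u$ on which both $y$ and $\tilde y$ lie in $[p,p']$. The same lemma shows that $|y_\theta-\tilde y_\theta|\le3\ell$, and that the first time $\tau$ at which $y=a+2\ell$ exceeds $s-u$.

Suppose that $\tilde y<a+\ell$ on $[\theta,\tau]$. On this interval the two solutions see the same noise increments, so $(y-\tilde y)'=G(y)-G(\tilde y)$. By (G2) and (G4),
$$\ell<y_\tau-\tilde y_\tau\le3\ell e^{\kappa T-\lambda u}=3\ell e^{-\kappa T}.$$
This is impossible for large $\kappa$. Hence $\tilde w\in\mathcal E_0$.

(b) Let $w\in\mathcal E_0$, and suppose $w+\beta\bar h\notin\mathcal E'$. The difference $\Delta=y^+-y$ satisfies
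$$\Delta_t=\beta\int_0^t\exp\Big(\int_v^t\Gamma\Big)\bar h'(v)\,dv\ \ge0,\qquad\Gamma_t=\int_0^1G'(y_t+v\Delta_t)\,dv.$$
By Lemma 5(ii) and (iii), $0\le y\le y^+\le a+5\ell$ on $[7u,T-u]$, so $\Gamma\ge-1$ there. Outside a subset of measure $2u$, both solutions lie in $[q,q']$, and then $\Gamma=\kappa$. Keeping only $v\in[7u,8u]$ in the formula for $\Delta$ and using (6), we get
$$a+5\ell\ge\Delta_{T-u}\ge\beta uHT^{2H-1}e^{\kappa(T-11u)-T}.$$
Since $T-11u=(1-\varepsilon)T$, this is a contradiction when $K$ is large enough.

(c) Put $r=w-(1+\zeta)h^u$ and $\bar y=y-r$. Suppose $y<a+2\ell$ on $[0,T]$, so that $\bar y<a+4\ell$ and $G(y)\ge-1$. By (5) and (7), $\bar y$ increases at speed at least $m/2$ in $I_-\cup I_+$. As $mu/2>4\ell$, we have $\bar y_u\ge p$. Next,
$$\bar y_{2u}\ge p-u+(1+\zeta)(a+u)>q'$$
for large $\kappa$. It follows that $\bar y_{3u}\ge q'+mu/2>a+4\ell$, a contradiction. ∎

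### 4.4. A barrier made from the diffusion coefficient

Let $b(z)=-z$, so that $k(z)=-1+z\sigma'(z)/\sigma(z)$. Put $c_0=\ell/(4e)$.

**Lemma 7.** *For large $\kappa$ there is a smooth $\sigma_\kappa^*:\mathbb R\to[c_0,1]$, equal to $1$ outside $[c_0,1]$, such that*
$$-\lambda\le-1+\xi\frac{(\sigma_\kappa^*)'(\xi)}{\sigma_\kappa^*(\xi)}\le\kappa,\qquad\|(\sigma_\kappa^*)^{(j)}\|_\infty\le K_j\kappa^j,$$
*and with the following property.*

*Let $\rho>0$ and $|x|\le c_0^2\rho$. Let $\sigma:\mathbb R\to[c_0,1]$ be smooth, with $\sigma=\sigma_\kappa^*(\cdot/\rho)$ on $[c_0^2\rho,\rho]$ and $k\le\kappa$ on $(-\infty,\rho]$. Then there are a point $z_*$, a barrier $G$ and $y_0\in[-\ell,p]$ such that*
$$y(B^H/\rho)=\big(F(X)-F(z_*)\big)/\rho.$$
*The levels $a+2\ell$ and $a+3\ell$ of $y$ correspond to levels $z_1$ and $z_1+\ell\rho$ of $X$, for some $z_1$.*

*Proof.* Let $t_0=\log(\ell/4)$, $t_1=t_0+a+2\delta$ and
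$$V_0(t)=\max\big\{t,\ \min\{\lambda(t-t_0),\,0,\,\kappa(t_1-t)\}\big\}.$$
For large $\kappa$ we have $e^{t_1+1}\le\ell e^a\le m/8$. The function $V_0$ has successive slopes $1,\lambda,0,-\kappa,1$. Its corners are $t_-<t_0<t_1<t_+$, where $t_0-t_-$ and $t_+-t_1$ are at most $K/\kappa$.

Let $V$ be the convolution of $V_0$ with a fixed even mollifier, scaled to have support in $[-\delta,\delta]$. Define
$$\sigma_\kappa^*(\xi)=\xi e^{-V(\log\xi)}\ \text{ for }\xi>0,\qquad\sigma_\kappa^*(\xi)=1\ \text{ for }\xi\le0.$$
We have $t\le V(t)\le0$ on $[t_--\delta,t_++\delta]\subset(t_0-1,t_1+1)$, and $V(t)=t$ elsewhere. Also $-\kappa\le V'\le\lambda$ and $|V^{(j)}|\le K_j\kappa^j$ for $j\ge1$. These facts give the stated bounds on $\sigma_\kappa^*$.

Take $z_*=\rho e^{t_0+\delta}$ and $G(y)=g(F(z_*)+\rho y)/\rho$. At a point $z=\rho e^t\in[c_0^2\rho,\rho]$, the new coordinate and the drift are
$$y=\int_{t_0+\delta}^te^{V},\qquad G(y)=-e^{V(t)},\qquad G'(y)=k(z)=-V'(t).$$
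The function $V$ vanishes on $[t_0+\delta,t_1-\delta]$, which corresponds to $y\in[0,a]$. It is nondecreasing to the left of this interval and nonincreasing on $[t_1-\delta,t_+-\delta]$.

On $[t_-+\delta,t_0-\delta]$ the slope of $V$ is $\lambda$, and on $[t_1+\delta,t_+-\delta]$ it is $-\kappa$. Since $\kappa\delta\le\lambda\delta=m/8$ and $e^{t_\pm}\le m/8$, the range of $e^V$ on each of these two intervals contains $[m/4,1-m/4]$. This determines $p,p',q,q'$, with $|p|$ and $q'-a$ at most $K/\kappa$. It proves (G1) and (G2). Condition (G4) follows from $k\le\kappa$ and from $V'\le1$ on $[t_0+\delta,\infty)$, once we know that the level $a+5\ell$ corresponds to a point $z\le\rho$.

The point $t_++\delta$ corresponds to a value $y<a+\ell$. From there up to $z=\rho$ we have $\sigma=1$. So the level $a+5\ell$ corresponds to a point with
$$e^V=z/\rho\le\ell e^a+5\ell\le m/8,$$
and the claim about $z_1$ holds. As $V$ is convex on $[t_1+\delta,\infty)$, we obtain (G3) on $[q',a+5\ell]$.

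To the left of $p$, (G3) follows from the monotonicity of $V$ when $z\ge c_0^2\rho$. When $z\le c_0^2\rho$, we have $G=-z/(\rho\sigma(z))\ge-c_0\ge-m/4$.

Finally, $y_0\le p$ because $x\le c_0^2\rho$, and
$$-y_0=\frac1\rho\int_x^{z_*}\frac{dz}{\sigma(z)}\le2c_0+\frac\ell4+\frac K\kappa\le\ell.\qquad∎$$

## 5. Proofs of the main results

We write $|h|_{\mathcal H}$ for the Cameron–Martin norm, and $M$ for a median of $\sup_{[0,2T]}|B^H|$. The labels (F1)–(F5) refer to the Appendix.

### 5.1. The lower bounds

Here $B^H$ is defined on $[0,2T]$. The function $v\mapsto(a+v)/v^H$ has its unique minimum on $(0,\infty)$ at $v=u$. Call this minimum $c_*$. Differentiating the covariance gives
$$h^s(t)=\frac{a+u}{u^{2H}}\,\mathbb E\big[B^H_t(B^H_{s+u}-B^H_s)\big],\qquad\text{so that}\qquad|h^s|_{\mathcal H}=c_*.$$

**Lemma 8.** *There is $\zeta=\zeta(H,T,\varepsilon)>0$ with the following property. Suppose that $|h|_{\mathcal H}\le(1+2\zeta)c_*$, and that $h_t-h_{t'}\ge a+(t-t')-\zeta$ for some $0\le t'<t\le T$. Then $\|\dot h-\psi_s\|_{L^1[0,2T]}<\eta$ for some $s\in[0,T]$.*

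*Proof.* Otherwise take counterexamples $h_n,t_n',t_n$ with $\zeta=1/n$. Along a subsequence, $t_n'\to s$, $t_n\to t$, and $h_n\to h$ weakly. By (F1), $h_n\to h$ uniformly as well, and
$$a+(t-s)\le h_t-h_s\le|h|_{\mathcal H}(t-s)^H\le c_*(t-s)^H.$$
The definition of $c_*$ forces $t-s=u$ and equality throughout. The equality case of the Cauchy–Schwarz inequality then gives $h=h^s$.

Now $\limsup|h_n|_{\mathcal H}\le|h^s|_{\mathcal H}$, so the convergence is strong. By (F1), $\dot h_n\to\psi_s$ in $L^1$, a contradiction. ∎

**Proposition 9.** *There is $K$ such that the following holds for $\kappa\ge K$, $\rho\ge K\kappa$, every barrier and every $y_0\in[-\ell,p]$. With $w=B^H/\rho$ restricted to $[0,T]$,*
$$0<\mathbb P(w\in\mathcal E)\le e^{-\rho^2/K}\le\frac12,\qquad\log\frac{\mathbb P(w\in\mathcal E)}{\mathbb P(w\in\mathcal E')}\le K\big(1+\rho^2e^{-(1-\varepsilon)\kappa T}\big).$$

*Proof.* Let $w\in\mathcal E$. Let $t$ be the first time at which $y=a$, and $t'$ the last zero of $y$ before $t$. By (G1),
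$$w_t-w_{t'}=a+(t-t').\tag{10}$$
In particular $\|B^H\|_\infty\ge a\rho/2$, and (F2) gives the upper bound on $\mathbb P(w\in\mathcal E)$.

Take $\zeta$ from Lemma 8. We may assume that $2\delta\le\zeta$ and $M/\rho<\delta$. Proposition 6(c) and (F3) give
$$\mathbb P(w\in\mathcal E)\ge\tfrac12\exp\big(-(1+\zeta)^2c_*^2\rho^2/2\big).$$
By (F2), outside an event of probability at most $\exp(-(1+2\zeta)^2c_*^2\rho^2/2)$, we can write
$$B^H/\rho=h+r\ \text{ on }[0,2T],\qquad|h|_{\mathcal H}\le(1+2\zeta)c_*,\quad\|r\|_\infty<\delta.$$
For large $\rho$, the exceptional probability is at most $\frac12\mathbb P(w\in\mathcal E)$.

When this decomposition holds and $w\in\mathcal E$, (10) and Lemma 8 show that $B^H/\rho\in\mathcal N_s(2T)$ for some $s\in[0,T]$. Proposition 6(a) and the stationarity of the increments of $B^H$ now give
$$\tfrac12\mathbb P(w\in\mathcal E)\le(1+T/u)\,\mathbb P(w\in\mathcal E_0).$$
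In particular, $\mathbb P(w\in\mathcal E_0)=e^{-R^2/2}$ with $0\le R\le K\rho$. Since $|\bar h|_{\mathcal H}=T^H$, Proposition 6(b) and (F4) yield
$$\mathbb P(w\in\mathcal E')\ge e^{-(R+\rho\beta T^H)^2/2}\ge\mathbb P(w\in\mathcal E_0)\exp\big(-K\rho^2e^{-(1-\varepsilon)\kappa T}\big).$$
The last two displays prove the proposition. ∎

Now place ourselves in the situation of Lemma 7, with $\kappa\ge K$ and $\rho\ge K\kappa$. Let $Z$ be either $X_T$ or $u^{-1}\int_{T-u}^TX_t\,dt$. The first functional is $1$-Lipschitz for $d_\infty$, and the second is $u^{-1/2}$-Lipschitz for $d_2$. In both cases
$$\{Z\ge z_1\}\subset\{w\in\mathcal E\},\qquad\{w\in\mathcal E'\}\subset\{Z\ge z_1+\ell\rho\}.$$
Lemma 4 and Proposition 9 therefore show that, for each of the three laws,
$$\begin{aligned}T_2(C)&\ \Longrightarrow\ KC\ge\min\{\rho^2,\ e^{(1-\varepsilon)\kappa T}\},\\ \mathrm{PI}(C)&\ \Longrightarrow\ KC\ge\min\{\rho^2,\ \rho^{-2}e^{2(1-\varepsilon)\kappa T}\}.\end{aligned}\tag{11}$$

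**Proof of Theorem 2(b).** Take $\rho=e^{(1-\varepsilon)\kappa T/2}$ and $\sigma_\kappa=\sigma_\kappa^*(\cdot/\rho)$. Then $k\le\kappa$, and the $j$th derivative of $\sigma_\kappa$ is at most $K_j(\kappa/\rho)^j$, which tends to zero. For fixed $x$ and large $\kappa$, both lines of (11) give $KC\ge e^{(1-\varepsilon)\kappa T}$. Running the construction with $\varepsilon/2$ absorbs $K$. ∎

**Proof of Theorems 1 and 3(b).** We use infinitely many barriers. Let $\kappa_n\ge K$ increase to infinity, and suppose that
$$\rho_n\ge K\kappa_n,\qquad\kappa_n/\rho_n\to0,\qquad\rho_n\le c_0^2\rho_{n+1}.$$
Set $\sigma=\sigma^*_{\kappa_n}(\cdot/\rho_n)$ on $[c_0\rho_n,\rho_n]$, and $\sigma=1$ elsewhere. This function is smooth, takes values in $[c_0,1]$, and all its derivatives tend to zero at infinity. For every $x$, Lemma 7 and (11) apply with $(\kappa_n,\rho_n)$ for all large $n$.

For Theorem 1, take $\varepsilon=1/2$ and any such sequence $\kappa_n$. Choose $\rho_n$ so large that, in addition, $\omega\ge1+2\kappa_nT/u$ on $[c_0\rho_n,\infty)$. Since $|z\sigma'|=\sigma|k+1|$, we have $|z\sigma'(z)|\le\omega(|z|)$ everywhere. The first lower bound in (11) tends to infinity with $n$.

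For Theorem 3(b), choose $\varepsilon$ with $c(1-\varepsilon)>1$. Take $\rho_1$ large, and set
$$\rho_{n+1}=c_0^{-2}\rho_n,\qquad\kappa_n=cT^{-1}\log(c_0\rho_n).$$
Then $k(z)\le cT^{-1}\log(1+|z|)$. The second lower bound in (11) is at least a constant times $\min\{\rho_n^2,\rho_n^{2c(1-\varepsilon)-2}\}$, which tends to infinity. ∎

### 5.2. Poincaré inequalities

We now work on the Gaussian space of $B^H$ over $[0,T]$, under (A1) and (A2). In Sections 5.2 and 5.3, constants $K$ depend only on the quantities listed in Theorem 2(a), and also on $B$ in the proof of Theorem 3(a).

Put $N(w)=1+\|w\|_\infty$. Since $|g(y)|\le(|b(0)|+L\sigma_2|y|)/\sigma_1$, Gronwall's lemma gives
$$\|X(w)\|_\infty+\|Y(w)\|_\infty\le KN(w).\tag{12}$$
Let
$$J_{s,t}=\exp\int_s^tk(X_v)\,dv,\qquad J=\sup_{0\le s\le t\le T}J_{s,t}.$$
Differentiating (3) in a Cameron–Martin direction $h$ and using (F1), we obtain
$$\partial_hY_t=\int_0^tJ_{s,t}\dot h_s\,ds,\qquad\|\partial_hX\|_\infty\le\sigma_2T^HJ\,|h|_{\mathcal H}.\tag{13}$$

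Let $D$ be the Malliavin derivative, and let
$$P_t\Psi(w)=\mathbb E\,\Psi\big(e^{-t}w+\sqrt{1-e^{-2t}}\,B^H\big)$$
be the Ornstein–Uhlenbeck semigroup. The next lemma says that where $N$ is of order $r$, the semigroup only needs to run for a time of order $r^{-2}$.

**Lemma 10.** *There are $r_0=r_0(H,T)$ and a partition of unity $(\chi_j)_{j\ge0}$ with the following properties, where $r_j=2^jr_0$. The function $\chi_j$ vanishes on $\{N>2r_j\}$. For every bounded $d_\infty$-Lipschitz $f$,*
$$\operatorname{Var}f(X)\le K\sum_{j\ge0}\int_0^{\tau_j}e^{-2t}\,\mathbb E\big[(P_t(JU_j))^2\big]dt,\qquad U_j=\chi_j\,|\nabla f|(X),\tag{14}$$
*with $\tau_0=\infty$ and $\tau_j\le Kr_j^{-2}$ for $j\ge1$.*

*Proof.* Let $\chi(v)=\min\{1,(2-v)^+\}$. Set $\chi_0=\chi(N/r_0)$, and $\chi_j=\chi(N/r_j)-\chi(N/r_{j-1})$ for $j\ge1$. At most two of these functions are nonzero at any point, and $|D\chi_j|_{\mathcal H}\le2T^H/r_j$.

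Subtract a constant from $f(X)$ to obtain $\Psi$ with $\mathbb E[\chi_0\Psi]=0$, and let $\Psi_j=\chi_j\Psi$. The solution map is Lipschitz on bounded sets, so each $\Psi_j$ is bounded and Lipschitz. By (F5) and (13), almost surely
$$|D\Psi_j|_{\mathcal H}\le\sigma_2T^HJU_j+2T^Hr_j^{-1}|\Psi|.$$

For $j\ge1$, the function $\Psi_j$ vanishes on $\{N\le r_j/2\}$. If $r_0$ is large, (F2) gives $\mathbb P(\Psi_j\ne0)\le e^{-r_j^2/K_1}$ with $K_1=K_1(H,T)$. Hypercontractivity and Hölder's inequality give
$$\mathbb E(P_\tau\Psi_j)^2\le\mathbb P(\Psi_j\ne0)^{\tanh\tau}\,\mathbb E\Psi_j^2.$$
Take $\tau_j=2K_1/r_j^2$, which is at most $1$ for large $r_0$. Then $\mathbb E(P_{\tau_j}\Psi_j)^2\le\frac12\mathbb E\Psi_j^2$. This inequality also holds for $j=0$, since $\Psi_0$ is centered.

By (F5), for every $j\ge0$,
$$\begin{aligned}\mathbb E\Psi_j^2&\le4\int_0^{\tau_j}e^{-2t}\,\mathbb E\big(P_t|D\Psi_j|_{\mathcal H}\big)^2dt\\&\le8\sigma_2^2T^{2H}\int_0^{\tau_j}e^{-2t}\,\mathbb E\big(P_t(JU_j)\big)^2dt+16T^{2H}r_j^{-2}\,\mathbb E\Psi^2.\end{aligned}$$
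Sum over $j$, and use $\operatorname{Var}f(X)\le\mathbb E\Psi^2\le2\sum_j\mathbb E\Psi_j^2$. For large $r_0$, the terms containing $\mathbb E\Psi^2$ are absorbed in the left-hand side. ∎

**Proof of Theorem 3(a).** The hypothesis and (12) give $J\le e^{|B|T}(1+\|X\|_\infty)\le KN$. The $j$th term of (14) is therefore at most
$$Kr_j^2\min\{\tau_j,1\}\,\mathbb EU_j^2\le K\,\mathbb EU_j^2.$$
Since $\sum_jU_j^2\le|\nabla f|^2(X)$, the result follows. ∎

**Proof of the Poincaré inequality in Theorem 2(a).** We have $J\le e^{\kappa T}$. The point is that $J$ is much smaller on average, because it is controlled by a positive directional derivative.

If $t-s\le2/\kappa$, then $J_{s,t}\le e^2$. Otherwise, $J_{s,t}\le e^2J_{s',t'}$ for all $s'\in[s,s+1/\kappa]$ and $t'\in[t-1/\kappa,t]$. Let $S(w)=\int_0^TY_t(w)\,dt$. By (6) and (13),
$$J\le e^2+e^2\kappa^2\iint_{0<s'<t'<T}J_{s',t'}\,ds'\,dt'\le e^2+K\kappa^2\,\partial_{\bar h}S.$$

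Write $v_t=\sqrt{1-e^{-2t}}$. The Gaussian variable associated with $\bar h$ is $B^H_T$. Gaussian integration by parts and (12) give
$$P_t(\partial_{\bar h}S)(w)=v_t^{-1}\,\mathbb E\big[S(e^{-t}w+v_tB^H)\,B_T^H\big]\le KN(w)/v_t.$$
Hence $P_t(J^2)\le e^{\kappa T}P_tJ\le K\kappa^2e^{\kappa T}N/v_t$.

We now use the Cauchy–Schwarz inequality, the symmetry of $P_t$ and the bound $P_tN\le KN$:
$$\mathbb E\big(P_t(JU_j)\big)^2\le\frac{K\kappa^2e^{\kappa T}}{v_t}\,\mathbb E\big[N\,P_t(U_j^2)\big]\le\frac{K\kappa^2e^{\kappa T}r_j}{v_t}\,\mathbb EU_j^2.$$
Finally, $r_j\int_0^{\tau_j}e^{-2t}v_t^{-1}dt=r_jv_{\tau_j}\le K$ for all $j\ge0$. Thus (14) yields $\mathrm{PI}(K\kappa^2e^{\kappa T})$. ∎

### 5.3. The transportation inequality

Let $\mu=\mathbb P_x$, and write $A^r=\{\gamma:d_\infty(\gamma,A)\le r\}$. We treat large densities by an expansion estimate and bounded densities by the Poincaré inequality. Splitting according to the size of the density goes back to Cattiaux and Guillin [4]. A related decomposition on the line appears in [8].

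**Lemma 11.** *Under the assumptions of Theorem 2(a), there is $K$ such that, for every compact set $A$ and integer $n\ge1$,*
$$\mu(A^{R_n})\ge\min\{1/2,\ 4^n\mu(A)\},\qquad R_n^2=Kne^{\kappa T}.$$

*Proof.* We may assume $0<\mu(A)<1/2$. Let $\Phi$ be the standard normal distribution function, and define $s>1/2$ by $\Phi(-s)=\mu(A)/2$. By (F2), the set
$$A'=\{w:X(w)\in A,\ N(w)\le Ks\}$$
has probability at least $\Phi(-s)$.

Let $w\in A'$ and $|h|_{\mathcal H}\le t\le s$. By (13), $d_\infty(X(w+h),X(w))\le Ke^{\kappa T}t$. By (12), the same distance is at most $Ks$. Its square is therefore at most $Ke^{\kappa T}ts$.

Take $t=\min\{s,6n/s\}$. Then (F2) gives $\mu(A^{R_n})\ge\Phi(t-s)$. If $t=s$, this equals $1/2$. Otherwise, translating the Gaussian integral gives
$$\Phi(t-s)\ge e^{st-t^2/2}\Phi(-s)\ge e^{3n}\mu(A)/2\ge4^n\mu(A).\qquad∎$$

The next estimate is known; see [9, 10]. We include a proof that applies on path space.

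**Lemma 12.** *If $\mu$ satisfies $\mathrm{PI}(C)$ for $d_\infty$ and $f$ is a bounded probability density, then*
$$W_2(f\mu,\mu)^2\le4C\int(f-1)^2d\mu.$$

*Proof.* For bounded Lipschitz $\varphi$, let $Q_t\varphi(\gamma)=\inf_{\gamma'}\{\varphi(\gamma')+d_\infty(\gamma,\gamma')^2/(2t)\}$. This function is bounded and Lipschitz in $(t,\gamma)$. For each $\gamma$ and almost every $t$, it satisfies $\partial_tQ_t\varphi\le-\frac12|\nabla Q_t\varphi|^2$ [1, Section 3].

Put $f_t=f+(1-t)^2(1-f)$, so that $f_t\ge(1-t)^2$. Let $e_t^2=\int|\nabla Q_t\varphi|^2d\mu$ and $v=\int(f-1)^2d\mu$. By $\mathrm{PI}(C)$,
$$\frac d{dt}\int Q_t\varphi\,f_t\,d\mu\le-\tfrac12(1-t)^2e_t^2+2(1-t)e_t\sqrt{Cv}\le2Cv.$$
Integrate over $[0,1]$ and take the supremum over $\varphi$. Kantorovich duality gives $\frac12W_2(f\mu,\mu)^2\le2Cv$. ∎

We also use Strassen's theorem in the following form. Let $\nu,\nu'$ be finite Borel measures on a Polish space, with $\nu(A)\le\nu'(A^r)$ for all compact $A$. Then $\nu$ can be transported, over distances at most $r$, to a measure bounded by $\nu'$. This is [16, Theorem 11], after adding a point that carries the excess mass and is related to every point.

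**Proof of $T_2$ in Theorem 2(a).** Let $\nu=f\mu$ have finite entropy $\mathbf H=\int(f\log f-f+1)\,d\mu$. For $n\ge1$, let $\nu_n$ be the restriction of $\nu$ to $\{2^n<f\le2^{n+1}\}$, and let $\alpha_n$ be its mass.

The function $v\log v-v+1$ is at least $(v-1)^2/4$ on $[0,2]$, and at least $(v\log v)/4$ on $[2,\infty)$. Hence
$$\int_{\{f\le2\}}(f-1)^2d\mu\le4\mathbf H,\qquad\sum_{n\ge1}n\alpha_n\le6\mathbf H.\tag{15}$$
For compact $A$, Lemma 11 gives
$$\nu_n(A)\le\min\{\alpha_n,\ 2^{n+1}\mu(A)\}\le(2\alpha_n+2^{1-n})\,\mu(A^{R_n}).$$
By Strassen's theorem, $\nu_n$ can be transported over distances at most $R_n$ to a measure $f_n\mu$ with $f_n\le2\alpha_n+2^{1-n}$. In particular, $\sum_nf_n\le4$.

Thus $\tilde f=f\mathbf 1_{\{f\le2\}}+\sum_nf_n$ is a bounded probability density. By (15),
$$W_2(\nu,\tilde f\mu)^2\le\sum_nR_n^2\alpha_n\le Ke^{\kappa T}\mathbf H,$$
and
$$\int(\tilde f-1)^2d\mu\le2\int_{\{f\le2\}}(f-1)^2d\mu+2\mu(f>2)+8\sum_n\alpha_n\le68\,\mathbf H.$$
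Lemma 12 and the Poincaré inequality of Section 5.2 give $W_2(\tilde f\mu,\mu)^2\le K\kappa^2e^{\kappa T}\mathbf H$. The triangle inequality completes the proof. ∎

## 6. A remark on the logarithmic Sobolev inequality

Consider the inequality $\operatorname{Ent}_\mu(f^2)\le2C\int|\nabla f|^2d\mu$ for $\mu=\mathbb P_x$ and the metric $d_\infty$. Under the assumptions of Theorem 2(a), the Gaussian logarithmic Sobolev inequality and (13) give it with $C=\sigma_2^2T^{2H}e^{2\kappa T}$. For this inequality the exponent $2\kappa T$ is optimal.

Indeed, take the example with $\rho=e^{(1-\varepsilon)\kappa T/2}$ from the proof of Theorem 2(b). Let
$$f(\gamma)=\min\{(\gamma_T-z_1)^+/(\ell\rho),\,1\},\qquad\pi_1=\mathbb P(X_T\ge z_1),\qquad\pi_2=\mathbb P(X_T\ge z_1+\ell\rho).$$
Proposition 9 gives $\pi_1\le K\pi_2$ and $\pi_1\le e^{-\rho^2/K}$. By Jensen's inequality,
$$\operatorname{Ent}_\mu(f^2)\ge\pi_2\log(1/\pi_1),\qquad\text{while}\qquad\int|\nabla f|^2d\mu\le\frac{\pi_1}{(\ell\rho)^2}.$$
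Hence $KC\ge\rho^4=e^{2(1-\varepsilon)\kappa T}$.

Lipschitz maps transfer the logarithmic Sobolev inequality along with $T_2$. Theorem 2(a) therefore cannot be obtained by representing $\mathbb P_x$ as a Lipschitz image of a Gaussian measure and applying the contraction principle.

## Appendix: Gaussian estimates

The following facts hold on $[0,T']$ for $T'\in\{T,2T\}$. A general reference is [3].

**(F1)** Every Cameron–Martin path $h$ is absolutely continuous, with
$$|h_t-h_s|\le|t-s|^H|h|_{\mathcal H},\qquad\|\dot h\|_{L^1[0,T']}\le(T')^H|h|_{\mathcal H}.$$
To see this, take disjoint intervals $(s_i,t_i)$ with union $A$. The Cauchy–Schwarz inequality in $\mathcal H$ gives
$$\sum_i|h_{t_i}-h_{s_i}|\le|h|_{\mathcal H}\Big(H(2H-1)\iint_{A\times A}|s-t|^{2H-2}ds\,dt\Big)^{1/2},$$
and all three assertions follow.

**(F2)** Borell's isoperimetric inequality states that if $\mathbb P(B^H\in A)\ge\Phi(s)$, then $A+\{|h|_{\mathcal H}\le R\}$ has inner probability at least $\Phi(s+R)$. In particular, outside an event of probability at most $\Phi(-R)\le e^{-R^2/2}$, we can write $B^H=h+r$ with $|h|_{\mathcal H}\le R$ and $\|r\|_\infty\le M$. In that case $\|B^H\|_\infty\le M+(T')^HR$.

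**(F3)** By the Cameron–Martin formula and symmetry,
$$\mathbb P(\|B^H-h\|_\infty\le M)\ge\tfrac12e^{-|h|_{\mathcal H}^2/2}.$$

**(F4)** If $\mathbb P(B^H\in A)=e^{-R^2/2}$ with $R\ge0$, then $\mathbb P(B^H\in A+h)\ge e^{-(R+|h|_{\mathcal H})^2/2}$.

Indeed, write the second probability as $e^{-s^2/2}$. We may assume $s>|h|_{\mathcal H}>0$. The Cameron–Martin formula and Hölder's inequality, with exponent $s/|h|_{\mathcal H}$ on the density, give $\mathbb P(B^H\in A)\le e^{-(s-|h|_{\mathcal H})^2/2}$. Hence $s\le R+|h|_{\mathcal H}$.

**(F5)** A bounded Lipschitz functional $\Psi$ belongs to the Gaussian Sobolev space $\mathbb D^{1,2}$, and $D\Psi$ is almost surely its Gâteaux derivative along $\mathcal H$. Moreover,
$$\frac d{dt}\mathbb E(P_t\Psi)^2=-2\,\mathbb E|DP_t\Psi|_{\mathcal H}^2,\qquad DP_t\Psi=e^{-t}P_tD\Psi,\qquad\|P_t\Psi\|_2\le\|\Psi\|_{1+e^{-2t}}.$$
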